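# Hard-Margin Support Vector Machines without Feedback: An Exact Cascade of Nearly Linear Size in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cascade SVM combines small SVMs that hand on nothing but their support vectors, and it repeats its passes until a convergence test succeeds. We show that the loop and the test can both be removed at little asymptotic cost. For the hard-margin linear SVM and every $n$, $d$ and $\varepsilon>0$, there is one fixed feed-forward network of SVMs that returns the exact solution for every separable set of $n$ points in $\mathbb R^d$, in every order. For fixed $\varepsilon$, and up to factors polynomial in $d$, it has constant depth, $n^{1+\varepsilon}$ connections and subproblems of $n^\varepsilon$ points. If sets may only be merged two at a time, then in fixed dimension $O(n^{1+\varepsilon})$ SVMs in $O(\log n)$ layers suffice, and $(d-1-o(1))\log_2 n$ layers are necessary. The wiring is obtained by the probabilistic method, and degenerate subproblems must be solved with a natural tie rule. The upper bounds extend to Gaussian kernels when the input dimension and the number of support vectors of every subproblem are bounded.

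## 1 Introduction

The solution of a support vector machine [1] is determined by its support vectors, so an SVM can be used to compress a training set. The Cascade of Graf, Cosatto, Bottou, Durdanovic and Vapnik [2] is built from this one operation. It trains on disjoint subsets and merges the support vectors along a tree. A point discarded on the way may be needed later, so the result is fed back until no point violates it. The loop is shown to be finite, but its length depends on the data. Finite convergence is also known when support vectors or active constraints circulate in a connected graph [3][4].

Strong worst-case bounds are available for algorithms that can do more than merge. Clarkson's method [5] samples constraints and reweights the violators. It has been adapted to SVMs [6] and to massively parallel computation [7]. In fixed dimension, linear programs can be solved in deterministic linear time [8], in deterministic parallel time $\mathrm{poly}(\log\log n)$ using expanders [9], and in randomized constant parallel time [10]. All these algorithms count, select or branch on intermediate results. General logic gates can replace such control by fixed wiring [11], but a Cascade has no logic gates.

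This suggests the question that sorting networks [12] answer for comparisons. **How large must a fixed network of SVMs be if it is to be right on every training set?** One solution is exhaustive search. The optimum is determined by $d+1$ points, so we can train on all $(d+1)$-tuples and merge the results. This takes about $n^{d+1}$ SVMs, or about $n^{(1-\varepsilon)(d+1)}$ if each may read $n^\varepsilon$ points. We know of no earlier construction whose exponent is independent of $d$.

We bring the exponent down to $1+\varepsilon$ for separable data, with polynomial dependence on $d$ (Theorem 4). In fixed dimension we reach $1+o(1)$, even with two-input SVMs (Theorem 5). Three ingredients are borrowed: Clarkson's observation that a suboptimal solution is always violated by one of the optimal support vectors [5], the counting of sign matrices by Warren's theorem [13][14], and group testing by residue classes [15]. The new part is a way to make SVMs count violations, together with a wiring for which these counts single out few points on every data set.

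## 2 The Feed-Forward Cascade

The network works in a fixed number of rounds (Figure 1). Each round solves a family of overlapping blocks of the data, using smaller networks of the same kind. We call the resulting support sets *states*. A *track* is a fixed choice of one block per round.

For every track and every point, a small group of SVMs forms a *filter*. It lets the point through when the point has violated sufficiently many states of the track. *Collectors* merge the filter outputs into a memory, which all later states must satisfy.

```
one block + memory G(j-1)      -->  smaller Cascade  -->  state
one point + states of a track  -->  filter
filters of one bucket          -->  collector

G(j) = G(j-1) + states + collector outputs
```

**Figure 1:** Round $j$. Every component consists of SVMs. The memory is a fixed list of wires.

### 2.1 Notation (2-class, hard margin)

Let $\Omega=\{z_1,\dots,z_n\}$, $n\ge2$, be linearly separable, with $z_i=(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$. Points are distinguished by their indices, so repeated vectors are allowed. For $S\subseteq\Omega$ let

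$$W(S)=\max\Big\{\sum_{i\in S}\alpha_i-\tfrac12\Big\|\sum_{i\in S}\alpha_iy_ix_i\Big\|^2:\ \alpha\ge0,\ \sum_{i\in S}\alpha_iy_i=0\Big\},\tag{1}$$

and let $Sv(S)$ be the support of an optimal $\alpha$. If $S$ lacks one of the classes, then $W(S)=0$ and $Sv(S)=\emptyset$. Otherwise $W(S)>0$, and the maximum-margin classifier $f_S(x)=w\cdot x+b$ is unique. A point $(x,y)$ *violates* $S$ if $yf_S(x)<1$. We use three standard facts.

- **(P1)** $W(A)\le W(S)$ for $A\subseteq S$, and $W(Sv(S))=W(S)$.
- **(P2)** Let $A\subseteq S$ and $W(A)>0$. No point of $A$ violates $A$, and $W(S)>W(A)$ if and only if some point of $S$ violates $A$.
- **(P3)** Some optimal $\alpha$ has at most $s=d+1$ nonzero entries.

Applying (P1) and (P2) to $A\cup Y$ gives

$$W(Y)>W(A)>0\ \Longrightarrow\ Y\text{ contains a violator of }A.\tag{2}$$

A *network* is an acyclic circuit whose $i$-th input wire carries $z_i$. Each of its *units* reads wires $X_1,\dots,X_\kappa$ and outputs $Sv(X_1,\dots,X_\kappa):=Sv(X_1\cup\dots\cup X_\kappa)$. A wire may be read by many units. The *fan-in* of the unit is $\kappa$. The *size* of the network is the sum of the fan-ins, and its *depth* is the largest number of units on a path.

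If the optimal $\alpha$ is not unique, a unit may choose any optimum subject to the following **tie rule**. It returns at most $s$ points, and if $X_1$ is the output of another unit and already has the optimal value, it returns $X_1$. This describes a solver that is warm-started from its first input, as in Case 1 of [2, Section 3.1], and that returns basic solutions. The rule holds automatically when the optimum is unique.

A network is *exact* if its output $Y$ satisfies $W(Y)=W(\Omega)$ for every separable $\Omega$ and all permitted choices. When both classes are present, its last unit then computes $f_\Omega$.

### 2.2 Formal proof of exactness

We need two preliminary results. The first shows that SVMs can count.

**Theorem 1:** Let $B_1,\dots,B_L$ be outputs of units, with $W(B_j)>0$. Assume that, for each $j$, no point of $B_1\cup\dots\cup B_j$ violates $B_j$. For a point $z$ define units

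$$F_{j,1}(z)=Sv(B_j,z),\qquad F_{j,i}(z)=Sv\big(B_j,F_{1,i-1}(z),\dots,F_{j-1,i-1}(z)\big)\quad(i\ge2).\tag{3}$$

Call $F_{j,i}(z)$ *open* if $z$ violates $B_j$ and at least $i-1$ of $B_1,\dots,B_{j-1}$. If it is open, then $W(F_{j,i}(z))>W(B_j)$, and it contains $z$ but no other violator of $B_j$. Otherwise it equals $B_j$.

Proof: We use induction on $i$. The inputs of $F_{j,i}(z)$ lie in $\{z\}\cup B_1\cup\dots\cup B_j$, so only $z$ can be a violator of $B_j$ among them. If $z$ violates $B_j$ and is present on an input, the value rises by (P2), and the output contains $z$ by (2). In all other cases (P2) and the tie rule give the output $B_j$.

It remains to decide when a violator $z$ of $B_j$ is present. For $i=1$ it always is. Let $i\ge2$. Since $z$ belongs to none of $B_1,\dots,B_j$, the induction hypothesis shows that it is present exactly when some $F_{j',i-1}(z)$ with $j'<j$ is open. This holds exactly when $z$ violates at least $i-1$ of $B_1,\dots,B_{j-1}$. ∎

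The second result supplies the wiring. Fix integers

$$a\ge5,\qquad u\ge\max\{4\ln n,\ (40as)^2\},$$

and put

$$g=9as,\qquad L=sg+1,\qquad P=u^{a+3},\qquad Q=LP,\qquad N_k=u^{ak}.$$

Here $g$ is the threshold of the filters, and $L$, $P$, $Q$ are the numbers of rounds, blocks and tracks. Let $\lambda$ be the least $k\ge1$ with $N_k\ge n$. We have $L\le u$ and $Qu\le u^{2a}$. Since $N_\lambda\le nu^a$ and $\ln u\le\sqrt u$, we also have

$$\ln N_\lambda+4s\ln P+1\ \le\ \ln n+9as\ln u\ \le\ u/2.\tag{4}$$

We write $[m]=\{1,\dots,m\}$.

**Theorem 2:** For $2\le k\le\lambda$ there are blocks $R_1,\dots,R_P\subseteq[N_k]$, each of size at most $N_{k-1}$, and a list of $Q$ tracks $\pi:[L]\to[P]$ with the following property. Place arbitrary labeled points at some of the positions in $[N_k]$. Let $B_{j,p}$, for $j\in[L]$ and $p\in[P]$, be arbitrary separable sets with $W>0$, such that no point placed in $R_p$ violates $B_{j,p}$. Then, for some track $\pi$ of the list, fewer than $Q$ of the placed points violate $g$ or more of $B_{1,\pi(1)},\dots,B_{L,\pi(L)}$.

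Proof: A *violation matrix* has a row for each of $m$ labeled points and a column for each of $m$ affine functions. Its entry is 1 if $yf(x)<1$, and 0 otherwise. We first count these matrices.

Warren's theorem [13] states that $M\ge\nu$ real polynomials of degree at most $D$ in $\nu$ variables take at most $(4eDM/\nu)^\nu$ sign vectors in $\{-,+\}^M$. Regard each $(yx,y)$ and each $(w,b)$ as a free vector in $\mathbb R^s$. The expressions $yf(x)-1$ are then $m^2$ quadratic polynomials in $2sm$ variables. Multiplying all functions by a number slightly above 1 removes zero values without changing the matrix. For $m\ge P$, the number of $m\times m$ violation matrices is therefore at most

$$(4em/s)^{2sm}\le m^{4sm}.\tag{5}$$

Put each position into each block independently with probability $1/(2u^a)$. Choose the tracks $\pi_1,\dots,\pi_Q$ independently and uniformly. We exclude three events.

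*(i) Some block has more than $N_{k-1}$ positions.* The expected size is $N_{k-1}/2\ge u^a/2$. By Chernoff's bound the event has probability at most $Pe^{-u^a/6}<1/3$.

*(ii) There are distinct positions $h_1,\dots,h_P$ and a $P\times P$ violation matrix with more than $P/u^2$ ones in every row, such that $h_r\notin R_p$ whenever entry $(r,p)$ is 1.* For fixed positions and a fixed matrix, the probability is at most $\exp(-P^2/(2u^{a+2}))=e^{-Pu/2}$. By (4) and (5) the total is at most
$$N_k^P\,P^{4sP}e^{-Pu/2}\le e^{-P}<1/3.$$

*(iii) There is a $Q\times Q$ violation matrix, with columns indexed by $[L]\times[P]$, in which every row $r$ has at most $P/u^2$ ones in each round $j$, but at least $g$ ones in the columns $(j,\pi_r(j))$, $j\in[L]$.* Fix a matrix whose rows meet the first condition. Each row meets the second with probability at most $\binom Lg u^{-2g}\le u^{-g}$, independently of the other rows. The total is at most
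$$Q^{4sQ}u^{-gQ}\le u^{8asQ-9asQ}<1/3.$$

Fix blocks and tracks for which none of these events occurs. Now let points and sets $B_{j,p}$ be given. Call a point *heavy in round $j$* if it violates more than $P/u^2$ of $B_{j,1},\dots,B_{j,P}$, and *light* if it is heavy in no round.

Since (ii) fails, each round has fewer than $P$ heavy points. Hence fewer than $LP=Q$ points are not light. If every track had a light point violating $g$ of its sets, these $Q$ points, listed with repetitions, would give a matrix as in (iii). So some track has no such light point, and this track has the required property. ∎

We fix one such wiring for each $k$. The *buckets* of $[N_k]$ are its residue classes modulo each of the first $Qu$ primes. The $m$-th prime is at most $m^2$ for $m\ge2$, so there are at most $(Qu)^3$ buckets. They have the following isolation property:

$$h\in T\subseteq[N_k],\ |T|<Q\ \Longrightarrow\ \text{some bucket meets }T\text{ exactly in }h.\tag{6}$$

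Indeed, each difference $h-h'$ with $h'\in T\setminus\{h\}$ has at most $\log_2N_k<u$ prime factors, so one of our primes divides none of them.

**Definition 1.** A *Cascade of level $k$* has $N_k$ positions, some of which are connected to distinct input wires. It also reads a list $G_0$ of *context* wires. A Cascade of level 1 is a single unit that reads all its points and its context. For $k\ge2$, the Cascade has rounds $j=1,\dots,L$, each with four parts.

1. *States.* For each $p\in[P]$, a Cascade of level $k-1$ reads the points in $R_p$, with context $G_{j-1}$. Its output is $B_{j,p}$.
2. *Filters.* For each track $\pi$ and each placed point $z$, the units $F_{j,1}(z),\dots,F_{j,g}(z)$ of (3) are formed with $B_j=B_{j,\pi(j)}$.
3. *Collectors.* For each track and each bucket containing a placed point, a tree of fan-in at most $u^a$ and depth at most $k$ merges the sets $F_{j,g}(z)$ over all $z$ in the bucket.
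4. *Memory.* The list $G_j$ consists of $G_{j-1}$ and the states and collector outputs of round $j$.

The output is $Sv(B_{L,1},\dots,B_{L,P})$.

We also write $G_j$ for the set of points carried by the wires of that list.

**Theorem 3:** Let $S$ consist of the placed points and the context of a Cascade of level $k\le\lambda$. If $W(G_0)>0$, then its output has value $W(S)$.

Proof: This is clear for $k=1$. For $k\ge2$, induction shows that $B_{j,p}$ has the same positive value as the union of $G_{j-1}$ and the points in $R_p$. It is a subset of this union, so by (P2) no point of the union violates it. All earlier states lie in $G_{j-1}$. Thus Theorem 1 applies to every track, and Theorem 2 applies to the states of the run.

Take the track given by Theorem 2, and write $B_1,\dots,B_L$ for its states. Let $T$ be the set of positions whose points violate at least $g$ of them, so that $|T|<Q$.

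We claim that no point of $S$ violates more than $g$ of these states. Context points violate none. Suppose that a placed point $z$ commits its $g$-th violation in round $j$. Its position lies in $T$, and (6) gives a bucket that contains this position and no other member of $T$.

In this bucket $F_{j,g}(z)$ is open, and every other $F_{j,g}(z')$ equals $B_j$. By (P1), the output of the collector has value at least $W(F_{j,g}(z))>W(B_j)$. By (2) it contains a violator of $B_j$, and $z$ is the only one available. So $z\in G_j$, and $z$ violates no later state. This proves the claim.

By (P3) there is $Z\subseteq S$ with $|Z|\le s$ and $W(Z)=W(S)$. By (2), every $B_j$ with $W(B_j)<W(S)$ is violated by a point of $Z$. The claim allows at most $sg<L$ such rounds. The values $W(B_j)$ never decrease, because $B_j\subseteq G_j$. Hence $W(B_L)=W(S)$, and the output has this value by (P1). ∎

The complete network is a Cascade of level $\lambda$ on $z_1,\dots,z_n$ with one context wire. To obtain this wire, we merge the sets $Sv(z_1,z_i)$, $2\le i\le n$, by a tree of fan-in at most $u^a$. If $\Omega$ contains both classes, the wire has positive value and Theorem 3 applies. Otherwise all values are zero. In both cases the network is exact.

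### 2.3 Interpretation of the filters

A merge can lose an optimal support vector, because a competing violator may push it off the margin. Our network arranges for each point that is violated often to pass through one merge without competitors.

No single track could guarantee this, since the data may be chosen after the wiring is known. But the tracks share their states, and hyperplanes have too few degrees of freedom to spoil all tracks at once. The network never has to find out which track was good. The other tracks only add points to the memory, which does no harm.

## 3 Cost of the Distributed Optimization

We bound the complete network. In the following estimates, $O(a)$ hides an absolute constant. Note that $\lambda\le u$ by (4).

*Fan-in.* Each level adds at most $L(P+Q(Qu)^3)=u^{O(a)}$ wires to the context. A Cascade of level 1 reads at most $u^a$ points, the initial context wire, and the additions of fewer than $\lambda$ enclosing levels. All other units have fan-in at most $P$.

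*Size.* Let $\sigma_k$ be the largest size of a level-$k$ Cascade in the network. Its filters have at most $L^2QgN_k$ connections, and its collectors have at most $LQ\cdot Qu\cdot kN_k$. It contains $LP\le u^{a+4}$ smaller Cascades. Hence

$$\sigma_k/N_k\le u^4\,\sigma_{k-1}/N_{k-1}+u^{O(a)},\qquad \sigma_1\le u^{O(a)}.$$

This gives $\sigma_\lambda\le N_\lambda u^{4\lambda}u^{O(a)}=N_\lambda^{1+4/a}u^{O(a)}$.

*Depth.* The depths satisfy $\Delta_1=1$ and $\Delta_k\le L(\Delta_{k-1}+1+k)+1$. By induction, $\Delta_k\le(2L)^k$.

The initial context wire adds at most $\lambda+1$ layers and $(\lambda+2)n$ connections. Since $N_\lambda\le nu^a$, we obtain

$$\text{fan-in}\le u^{O(a)},\qquad \text{size}\le n^{1+4/a}u^{O(a)},\qquad \text{depth}\le(3L)^\lambda.\tag{7}$$

**Theorem 4:** There is an absolute constant $c$ with the following property. Let $n\ge2$, $d\ge1$, $0<\varepsilon\le1$ and $A=(2d/\varepsilon)^{c/\varepsilon}$. In the setting of Section 2.1 there is an exact network of depth at most $A$, fan-in at most $An^\varepsilon$ and size at most $An^{1+\varepsilon}$.

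Proof: Take $u=(40as)^2\lceil n^{1/a^2}\rceil$. This is permitted because $\ln n\le a^2n^{1/a^2}$. Then $\lambda\le a$ and $u^{O(a)}=(as)^{O(a)}n^{O(1/a)}$. Insert $a=\lceil c_1/\varepsilon\rceil$ in (7), where $c_1$ is a sufficiently large absolute constant. ∎

Each wire carries at most $d+1$ points. The kernel matrices of all units together therefore have at most $(d+1)^2A^2n^{1+2\varepsilon}$ entries.

### 3.1 Merging two sets at a time

The upper layers of the binary Cascade [2] combine two support sets per SVM. Such units are enough.

**Theorem 5:** Fix $d$ and $\varepsilon>0$. In the setting of Section 2.1 there are exact networks of fan-in two with

1. size $O(n^{1+\varepsilon})$ and depth $O(\log n)$;
2. size $n\exp\big(O(\sqrt{\log n\,\log\log n})\big)$.

Proof: We simulate a unit with inputs $X_1,\dots,X_\kappa$ and union $S$. Consider an $s$-tuple of these wires, with repetitions allowed. Its union $U$ has at most $s^2$ points. Merge every pair of wires in the tuple, and combine the results by a binary tree. The result $Y$ has $W(Y)>0$ whenever $W(U)>0$.

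Now perform $2^{s^2}$ sweeps, each of which applies $Y\leftarrow Sv(Y,X)$ for every wire $X$ of the tuple. Suppose $W(U)>0$. A sweep that does not raise $W(Y)$ leaves $Y$ unchanged, by the tie rule. Then $U$ contains no violator of $Y$, and $W(Y)=W(U)$. Since $W$ takes at most $2^{s^2}$ values on subsets of $U$, we end with $W(Y)=W(U)$. This also holds trivially if $W(U)=0$.

By (P3), some tuple has $W(U)=W(S)$. A binary tree over all $\kappa^s$ tuples therefore reaches $W(S)$. A last merge, with $X_1$ as its first input, enforces the tie rule. The simulation has size $O(\kappa^s)$ and depth $O(1+\log\kappa)$.

For part 1, apply it to Theorem 4 with $\min\{1,\varepsilon/(s+1)\}$ in place of $\varepsilon$. For part 2, apply it to (7) with $a=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$, for large $n$, and the smallest permitted $u$. Then $u=O(\log n)$, and the size $n^{1+4/a}u^{O(as)}$ has the stated form. ∎

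### 3.2 Kernels and soft margins

For a general kernel, the count (5) is not available. We replace it by a weaker one. The *pattern* of a point on a list of states records which of them it violates.

**Theorem 6:** Fix $d$, $s_0$, $\varepsilon>0$ and a Gaussian kernel on $\mathbb R^d$. Consider either the hard-margin SVM on data separable in feature space, or the soft-margin SVM without bias. Admit only training sets in which no subproblem has more than $s_0$ support vectors, and keep the tie rule. For these sets there is an exact network of depth $O(1)$, fan-in $O(n^\varepsilon)$ and size $O(n^{1+\varepsilon})$. Both parts of Theorem 5 also hold. The constants depend on $d$, $s_0$ and $\varepsilon$.

Proof: For the hard margin, (P1) and (P2) are unchanged. For the soft margin without bias, the dual constraints are $0\le\alpha_i\le C$, and a violator of $A$ is a point *outside* $A$ with $yf_A(x)<1$. Then (P1) is immediate, (P2) is the KKT condition, and every nonempty set has positive value. In both cases (P3) holds for any $s\ge s_0$.

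The classifiers have the form $f(x)=b+\sum_{i\le s_0}\beta_i\exp(-\gamma\|x-c_i\|^2)$. Every family of sets defined by one first-order formula over the reals with exponentiation has finite VC dimension [16]. Apply this to the sets of parameters $\{f:yf(x)<1\}$, indexed by $(x,y)$. By Sauer's lemma, the number of patterns on $m$ states is polynomial in $m$. In the soft-margin case, the members of the states contribute at most $s_0m$ further patterns. We may thus fix $s\ge\max\{2,s_0\}$ so that $m\ge2$ states admit at most $m^s$ patterns.

We now prove Theorem 2 with $Q'=Q^{s+1}$ tracks and with "fewer than $Q'$ points" in its conclusion. Event (i) is unchanged.

In (ii), take all 0/1 matrices with identical rows in place of the violation matrices. There are $2^P$ of them, so the estimate still holds. Any $P^{s+1}$ heavy points would include $P$ with the same pattern. Hence fewer than $LP^{s+1}\le Q'$ points are not light.

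Replace (iii) by the event that a single 0/1 row, with at most $P/u^2$ ones per round, has at least $g$ ones on each of some $Q$ tracks of the list. Its probability is at most $(2Q'u^{-g})^Q<1/3$. If each of the $Q'$ tracks had a light point with $g$ violations, then $Q$ of these points, counted with repetitions, would share a pattern, and this event would occur.

Finally, use $Q'u$ primes for the buckets. The proofs of Theorems 1 and 3 go through with $Q'$ in place of $Q$. In (7), $u^{O(a)}$ becomes $u^{O(as)}$. Since $s$ is fixed, the proofs of Theorems 4 and 5 apply with constants depending on $s$. ∎

## 4 Lower bounds

Our network reads the data in overlapping blocks and one point at a time. The original Cascade reads them only in fixed disjoint blocks. A simple zigzag shows that unrolling its loop cannot give constant depth, however the upper layers are rewired.

**Theorem 7:** Let the inputs be split into at least two disjoint blocks of $M\ge2$ points. Suppose that each unit reads, besides outputs of other units, either no input wire or exactly one whole block. If the network is exact for the hard-margin linear SVM in the plane, its depth is at least $2M-3$.

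Proof: Let $r=2M-2$ and $\eta=1/(2r)$. Take the positive points $v_i=((-3)^i,\,1-i\eta)$ for $1\le i\le r$. Put the odd ones in the first block and the even ones in the second. Fill all other positions with the origin, labeled $-1$. Solving a two-class subproblem amounts to finding the point nearest to the origin in the convex hull of its positive points.

Suppose a set contains one of the first two blocks, and let $j<r$ be its largest index of the other parity. The line through $v_j$ and $v_{j+1}$ has height

$$1-j\eta-\tfrac\eta4\big(1-x/(-3)^j\big)$$

at abscissa $x$. All $v_i$ with $i<j$ lie strictly above it. So does $v_{j+t}$ for odd $t\ge3$, since $(1+3^t)/4>t$. The origin lies below the line, and its projection onto the line has abscissa in $(-1,1)$, strictly between $v_j$ and $v_{j+1}$. These two points are therefore exactly the positive support vectors.

If the other parity is absent, the only positive support vector is the first point $v_c$ of the block, $c\in\{1,2\}$, because $v_i\cdot v_c>\|v_c\|^2$ for the later ones.

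By induction, a unit at depth $t$ outputs no index above $t+1$. The global optimum is the case $j=r-1$ and needs $v_r$. So the depth is at least $r-1$. ∎

The next bound holds for every wiring, of any size.

**Theorem 8:** Let $n>d\ge2$. An exact network for the hard-margin linear SVM, with fan-in at most $\kappa$ and depth $\Delta$, satisfies

$$\kappa^\Delta\ \ge\ \Big(\frac{n-d}{d\kappa\Delta}\Big)^{d-1}.$$

For fixed $d$, fan-in two thus requires $\Delta\ge(d-1-o(1))\log_2n$. For fixed $d$ and $\varepsilon$, fan-in $O(n^\varepsilon)$ requires $\Delta\ge(d-1)(1/\varepsilon-1)-o(1)$.

Proof: Put $k=d-1$ and $H=2^d$, and let $e_0,\dots,e_k$ be the coordinate vectors. Define positive points

$$v_0=e_0/H,\qquad v_1=e_1,\qquad v_i=2e_0/H-2e_{i-1}+e_i\quad(2\le i\le k).$$

Let $w_j=He_0+e_1+\dots+e_j$. Then $w_j\cdot v_i$ equals 1 for $i\le j$, equals 0 for $i=j+1$, and equals 2 for $i>j+1$. Moreover $w_j=\sum_{i\le j}\beta_iv_i$, where

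$$\beta_i=2^{j-i+1}-1\quad(1\le i\le j),\qquad \beta_0=H^2-2\sum_{i=2}^j\beta_i>0.$$

The only negative point will be the origin. If a set contains the origin and $v_0,\dots,v_j$, but not $v_{j+1}$, the KKT conditions show that its classifier is $2w_j\cdot x-1$. The $v_i$ are linearly independent, so its positive support vectors are exactly $v_0,\dots,v_j$.

Put the origin on input 1, put $v_1,\dots,v_k$ on any $k$ other inputs, and put copies of $v_0$ on the rest. There are at least $(n-d)^k$ such placements. A unit has nonempty output exactly when it receives both classes, and it then outputs both. Which units have empty output therefore does not depend on the placement. Delete them.

For a remaining wire $X$, let $I(X)$ be the set of inputs other than input 1 from which $X$ can be reached. If one of these holds $v_0$, then $X$ carries $v_0$, because every unit on the way receives the origin and keeps $v_0$. A wire without $v_0$ therefore has $|I(X)|\le k$. Call wires with $|I(X)|\le k$ *narrow*. The positive points on a wire with $v_0$ are $v_0,\dots,v_j$ for some $j$, which we call its *rank*.

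The output has rank $k$. Walk backwards from it, choosing at each unit an incoming wire of largest rank among those that carry $v_0$. The walk ends at an input of rank 0. For each $i\in[k]$, some unit on the walk has output rank at least $i$, while its chosen wire has smaller rank. That unit receives $v_i$ on a wire without $v_0$, and this wire is narrow.

There are at most $\kappa^\Delta$ backward walks. For each walk, the narrow wires entering its units are reached from at most $\Delta\kappa k$ of the inputs $2,\dots,n$. Hence $(n-d)^k\le\kappa^\Delta(\Delta\kappa k)^k$. ∎

| Fan-in | Size of exhaustive search | Size here | Depth here | Necessary depth |
|---|---|---|---|---|
| $O(n^\varepsilon)$ | $\Theta(n^{(1-\varepsilon)(d+1)+\varepsilon})$ | $O(n^{1+\varepsilon})$ | $O(1)$ | $(d-1)(1/\varepsilon-1)-o(1)$ |
| 2 | $\Theta(n^{d+1})$ | $O(n^{1+\varepsilon})$ | $O(\log n)$ | $(d-1-o(1))\log_2n$ |

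**Table 1:** Exact networks for the hard-margin linear SVM, with $d\ge2$ and $0<\varepsilon<1$ fixed.

Every input must be read, so in fixed dimension the smallest exact network has size $n^{1+o(1)}$. The depth in Theorem 5(1) is optimal up to a factor depending on $d$ and $\varepsilon$.

The constants are large and the wiring is not explicit, so the construction is not a practical solver. The proof also leaves out the soft margin with an unregularized bias, where the classifier need not be unique. We do not know whether size $O(n)$, or even $n\,\mathrm{polylog}\,n$, is possible in every fixed dimension.
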